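# How Many Visits Does Distribution-Free Functional Discriminant Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Jiang showed that curves can sometimes be classified perfectly in the limit, even when each training subject is seen only a few times and no distribution is assumed. We study how far this extends. Given Gaussian classes, let $R_m$ be the largest Bayes error among all processes that $m$ visits per subject cannot tell apart from them. For two classes, the three Feldman–Hájek causes of singularity behave differently. A singular mean difference gives $R_2=0$. A standardized covariance difference that is not Hilbert–Schmidt gives $R_4=0$, although $R_3$ can be arbitrarily close to $1/2$. If the only cause is that the Cameron–Martin spaces differ, and the pooled covariance is of Sobolev type, then $R_m>0$ for every $m$ unless the difference shows in finitely many values or derivatives. We also treat any number of classes with given finite Mahalanobis distances and a common covariance whose Cameron–Martin space contains the smooth bump functions. Up to $o(1/m)$, the worst value of $R_m$ over the mean functions equals the Gaussian Bayes error with the covariance multiplied by $1+\pi^2/(3m)$.

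## 1 Introduction

Classifiers for curves are often trained on longitudinal data, in which many subjects are each measured at a few irregular times. Pooling the subjects recovers the mean and covariance functions, and for Gaussian curves these determine the best classifier (James and Hastie, 2001). However, a few values of each curve cannot confirm that whole curves are Gaussian. It is therefore useful to know what can be guaranteed without that assumption.

Suppose there are $c$ classes with prior probabilities $\pi_k>0$. A curve $X$ from class $k$ has law $P_k$ on $C[0,1]$, mean $\mu_k$ and covariance $\Gamma_k$. The sensible functional linear discriminant analysis (sFLDA) of Chen and Jiang (2016) assumes a common covariance $\Gamma_W$. It begins with the parts of the means that are orthogonal to $\mathcal S_W$, the span of the eigenfunctions of $\Gamma_W$. Their Theorem 4.4 shows that, when these parts separate the classes, a densely recorded new curve is classified correctly in the limit. The theorem allows longitudinal training data and needs no Gaussian assumption. They leave unequal covariances, where the span of the eigenfunctions may vary with the class, for future work.

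With $m$ visits per subject, the training data reveal at most the $m$-point marginals of each class. Let $R_m$ be the largest Bayes error, for a completely observed new curve, among all laws with these marginals. No distribution-free method can guarantee an error below $R_m$, whatever the number of subjects. We study $R_m$ when the observable marginals are exactly Gaussian, and obtain two groups of results.

The first concerns perfect classification of two classes. Two visits suffice when the means cause singularity, and four suffice when the standardized covariance difference is not Hilbert–Schmidt. In the latter case three visits may guarantee almost nothing. For a pooled covariance of Sobolev type, we characterize all pairs for which some finite number of visits suffices. In particular, no finite number suffices for a Matérn process and the same process with one principal component deleted. Thus the distribution-free guarantee of sFLDA does not extend to a direction that has zero variance in only one class.

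The second concerns classes with a common covariance and finite Mahalanobis distances. For a family of covariances that includes the Brownian and Matérn ones, we identify the worst value of $R_m$ over mean functions with given distances. To first order, the restriction to $m$ visits costs as much as multiplying the covariance by $1+\pi^2/(3m)$. This factor does not depend on the number of classes, their priors or their distances. With unequal covariances the cost can be of order at least $m^{-1/2}$.

Earlier work on perfect classification mostly assumes complete or dense training curves. Delaigle and Hall (2012) studied linear rules. Berrendero, Cuevas and Torrecilla (2018) and Cuesta-Albertos and Dutta (2016) related the phenomenon to singularity of Gaussian measures, and Dai, Müller and Yao (2017) treated independent non-Gaussian scores. Our two sufficiency statements use variance calculations that are familiar from this literature. The new parts are the lower bounds and the characterization. Their closest predecessor is Föllmer, Wu and Yor (2000), who constructed non-Brownian processes with Brownian $m$-point marginals and observed that four-point marginals fix the quadratic variation. Here two such imitations, of mutually singular laws, have to be made to overlap.

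A second literature bounds the Bayes error from moments. The two-class problem with two moments is solved (Chernoff, 1971; Nishiyama, 2022). Frigyik and Gupta (2012) obtained lower bounds for more classes and moments by giving the classes a common atom. Lasserre (2024) gave a convergent hierarchy of moment bounds for two classes. We find the exact first-order behavior for Gaussian moments with a common covariance. We also show that the bound cannot be improved in the worst case by knowing all $m$-point marginals. The link between limited independence and the moment problem is due to Benjamini, Gurel-Gurevich and Peled (2012). Other borrowed tools are credited where they are used.

Section 2 gives an example and the definitions. Section 3 constructs a classifier from longitudinal data, Section 4 states the main results, and Section 5 concludes. The assumptions and proofs are in the appendices.

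## 2 Method

Write $\langle\beta,X\rangle=\int_0^1\beta(t)X(t)\,dt$. The following example shows the behavior to be explained.

**Example 2.1.** In class 1, let $X$ be a centered Gaussian process with a Matérn covariance and eigenfunctions $\phi_j$. Obtain class 2 in one of four ways.

- Case (a): add a continuous mean that lies outside the Cameron–Martin space.
- Case (b): delete the principal components of even index.
- Case (c): delete only the first principal component.
- Case (d): condition on $X(t_1)+\dots+X(t_q)=0$, for distinct $t_i\in(0,1)$.

The Bayes error is zero in all four cases. We shall see that $R_2=0$ in (a) and $R_4=0$ in (b). In (d), $R_m=0$ exactly when $m\ge q$. Case (c) looks the simplest, because the single projection $\langle\phi_1,X\rangle$ reveals the class. Yet in this case $R_m>0$ for every $m$. No fixed number of visits can rule out that this projection also vanishes for a positive fraction of class 1.

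### 2.1 The Error Compatible with $m$ Visits

A rule $\psi=(\psi_1,\dots,\psi_c)$ assigns the curve $x$ to class $k$ with probability $\psi_k(x)$. Its error under $P=(P_1,\dots,P_c)$ is $\sum_k\pi_kE_{P_k}(1-\psi_k)$. The Bayes error $R(P)$ is the infimum over all rules.

Write $Q_k\sim_mP_k$ if $(X(t_1),\dots,X(t_m))$ has the same law under $Q_k$ and $P_k$ for all $t_1,\dots,t_m$. Define
$$
R_m=R_m(P)=\sup\{R(Q):Q_k\sim_mP_k\text{ for all }k\}. \tag{2.1}
$$
Suppose each subject has at most $m$ visits, with times and measurement errors independent of the curve. Every $Q$ in (2.1) then gives the training sample the same distribution as $P$. Under $Q$, every rule has error at least $R(Q)$. Hence $R_m$ bounds the guaranteed error of every procedure from below, at every sample size and even without measurement error.

The bound concerns distribution-free guarantees. It does not apply if Gaussianity is known in advance.

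### 2.2 Certificates

Upper bounds come from polynomials in finitely many projections $\langle\beta_j,x\rangle$, where $\beta_j\in L^2$. Call such polynomials $A_1,\dots,A_c$ a *certificate of order $m$* if their degrees are at most $m$ and
$$
\sum_k\{1-A_k(x)\}_+\le1\qquad\text{for all }x. \tag{2.2}
$$
This forces $A_k\ge0$. For $c=2$ it says that $A_1,A_2\ge0$ and $A_1+A_2\ge1$.

A certificate gives a rule with $\psi_k\ge(1-A_k)_+$. The error of this rule is at most $\sum_k\pi_kE_{P_k}A_k$, which we call the *value* of the certificate. Let $U_m=U_m(P)$ be the infimum of these values. When $\sup_tE_{P_k}|X(t)|^m<\infty$, the values depend only on the $m$-point marginals, so
$$
R\le R_m\le U_m. \tag{2.3}
$$

## 3 Estimation

Suppose each class has $n$ training subjects. For subject $i$ in class $k$, we observe $y_{k,ij}=X_{k,i}(t_{k,ij})+\epsilon_{k,ij}$ at $m$ independent uniform times. Write a certificate as
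$$
A_k(x)=\sum_{r=0}^m\int a_{k,r}(t_1,\dots,t_r)\,x(t_1)\cdots x(t_r)\,dt_1\cdots dt_r
$$
with symmetric kernels, and put $\|A\|=\sum_{k,r}\|a_{k,r}\|_{L^2}$. An unbiased estimator of its value is
$$
\hat v(A)=\sum_k\frac{\pi_k}{n}\sum_{i=1}^n\sum_{r=0}^m a_{k,r}(t_{k,i1},\dots,t_{k,ir})\,y_{k,i1}\cdots y_{k,ir}.
$$
Fix a sequence $A^{(1)},A^{(2)},\dots$ that is dense, in this norm, among certificates of order $m$. Put
$$
\hat U=\min_{j\le n}\bigl\{\hat v(A^{(j)})+j\|A^{(j)}\|n^{-1/4}\bigr\},
$$
and let $\hat\psi$ be the rule given by a minimizing certificate.

**Theorem 3.1.** *Under Assumption A.1, the error of $\hat\psi$ is at most $\hat U$ with probability $1-O(n^{-1/2})$, and $\hat U\to U_m(P)$ in probability. The laws $P_k$ need not be Gaussian.*

This shows that the bounds on $U_m$ below can be attained from noisy longitudinal data. No computational efficiency is claimed.

## 4 Asymptotics

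From now on the $P_k$ are Gaussian laws on $C[0,1]$. The laws $Q_k$ in (2.1) remain arbitrary.

### 4.1 Asymptotically Perfect Discrimination

The equality $R_m=0$ holds for $c$ classes exactly when it holds for each pair, and the priors play no role in it. We therefore take two equally likely classes and put $\Gamma_W=(\Gamma_1+\Gamma_2)/2$.

Let $H,H_1,H_2$ be the Cameron–Martin spaces, that is, the reproducing kernel Hilbert spaces, of $\Gamma_W,\Gamma_1,\Gamma_2$. The functions $\Gamma_W\beta$, $\beta\in L^2$, are dense in $H$. Define a self-adjoint operator $T$ on $H$, with $\|T\|\le1$, by
$$
\langle\Gamma_W\beta,T\Gamma_W\beta'\rangle_H=\tfrac12\langle\beta,(\Gamma_2-\Gamma_1)\beta'\rangle .
$$
Put $\Delta=\|\mu_2-\mu_1\|_H$, with $\Delta=\infty$ if $\mu_2-\mu_1\notin H$. Let $D\le\infty$ be the Hilbert–Schmidt norm of $T$. By the Feldman–Hájek theorem, $R=0$ if and only if $\Delta=\infty$, $D=\infty$ or $H_1\ne H_2$ as sets.

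Assumption A.3 says that $H$ is a Sobolev space of order $s>1/2$. In that case a *point functional* is a finite sum $g\mapsto\sum_ia_ig^{(j_i)}(t_i)$, with $t_i\in[0,1]$ and $0\le j_i<s-1/2$.

**Theorem 4.1.**

*(a) If $\Delta=\infty$, then $R_2=U_2=0$.*

*(b) If $D=\infty$, then $R_4=U_4=0$.*

*(c) Suppose $\Delta<\infty$, $D<\infty$ and Assumption A.3 holds. Then $R_m=0$ for some $m$ if and only if a nonzero point functional vanishes on $H_1\cap H_2$.*

Part (a) contains the situation of sFLDA, because $H\subset\mathcal S_W$. In cases (a) and (b), the error of the classifier in Section 3 tends to zero in probability under A.1. With common eigenfunctions the criterion reduces to one series.

**Corollary 4.1.** *Suppose Assumption A.3 holds and $\Gamma_k=\sum_j\lambda_{kj}\phi_j\otimes\phi_j$, with orthonormal $\phi_j$ and $\lambda_{1j}+\lambda_{2j}>0$. If*
$$
\sum_j\left\{\frac{\langle\mu_2-\mu_1,\phi_j\rangle^2}{\lambda_{1j}+\lambda_{2j}}+\Bigl(\frac{\lambda_{2j}-\lambda_{1j}}{\lambda_{1j}+\lambda_{2j}}\Bigr)^2\right\}=\infty,
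$$
*then $R_4=0$. Otherwise $R_m>0$ for every $m$.*

The numbers two and four cannot be lowered in general. For the first, take $X(t)=\mp\varepsilon+\xi_1\cos2\pi t+\xi_2\sin2\pi t$, with independent standard normal $\xi_j$. The means are orthogonal to $\mathcal S_W$, so $\Delta=\infty$. The constant curves $\mp\varepsilon+\xi_1$ have the same one-point marginals, so $R_1\to1/2$ as $\varepsilon\to0$. For the second we use Assumption A.2, which asks that the Cameron–Martin space contain the smooth bump functions.

**Theorem 4.2.** *Let $\Gamma$ satisfy Assumption A.2 and let $\varepsilon>0$. There are two centered Gaussian classes with $\Gamma_W=\Gamma$ and $H_1=H_2$ such that*
$$
R_3\ge\tfrac12-\varepsilon\qquad\text{and}\qquad R_4=U_4=0.
$$

### 4.2 Classes that Overlap

Now consider $c\ge2$ classes with fixed priors and a common covariance $\Gamma_W$. Fix distinct points $\theta_1=0,\theta_2,\dots,\theta_c$ that span $\mathbb R^p$. Say that the means have *configuration* $\theta$ if
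$$
\|\mu_k-\mu_l\|_H=|\theta_k-\theta_l|\qquad\text{for all }k,l.
$$
Let $\rho(v)$ be the Bayes error of the laws $N(\theta_k,vI)$. It is also the Bayes error of Gaussian curves with these means and covariance $v\Gamma_W$. In particular, $R=\rho(1)$.

Let $\rho_m$ be the supremum of the Bayes error over all $c$-tuples of laws on $\mathbb R^p$ that match the moments of the $N(\theta_k,I)$ up to total degree $m$.

**Theorem 4.3.** *For all means with configuration $\theta$, we have $R_m\le U_m\le\rho_m$. If $\Gamma_W$ satisfies Assumption A.2, then for every $m$,*
$$
\sup R_m=\rho_m,
$$
*where the supremum is over infinitely differentiable means with configuration $\theta$.*

The upper bound uses only $p\le c-1$ projections, which approximate Fisher's scores. Thus, in the worst case, the moments of these scores carry all the useful information in the $m$-point marginals. For two equally likely classes, the known two-moment bound gives $\rho_2=2/(4+\Delta^2)$.

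**Theorem 4.4.** *For every fixed configuration and priors, as $m\to\infty$,*
$$
\rho_m=\rho\Bigl(1+\frac{\pi^2}{3m}\Bigr)+o\Bigl(\frac1m\Bigr).
$$
*In particular, let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For two equally likely classes at distance $\Delta$,*
$$
\rho_m=\Phi(-\Delta/2)+\frac{\pi^2\Delta\,\varphi(\Delta/2)}{12m}+o\Bigl(\frac1m\Bigr).
$$

The order $1/m$ does not hold uniformly over unequal covariances. Put
$$
\omega_m=\Bigl\{\sum_{0\le i\le m/4}\binom{2i}{i}4^{-i}\Bigr\}^{-1},\qquad\text{so that }\ \omega_m\sim\sqrt{\pi/m}.
$$

**Theorem 4.5.** *Let $P_1$ be centered Gaussian with a covariance satisfying Assumption A.2. For every $m$ and $\varepsilon>0$, there is a centered Gaussian $P_2$, with $\Gamma_1-\Gamma_2$ of rank one, such that under equal priors*
$$
R\le\varepsilon\qquad\text{and}\qquad R_m\ge\omega_m/2-\varepsilon .
$$

For comparison, a recent preprint (arXiv:2612.47788) shows that $m$ Gaussian moments determine the probability of a quadratic region to within $m^{-1/2}$, up to logarithmic factors. We do not use that result.

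## 5 Conclusions

The distribution-free guarantee of sFLDA extends to unequal covariances only in part. Infinitely many small covariance differences can be exploited with four visits per subject, and sometimes not with three. One missing principal component may be impossible to exploit perfectly with any fixed number of visits. For overlapping classes with a common covariance satisfying A.2, the worst-case cost of $m$ visits is described by the factor $1+\pi^2/(3m)$.

Some questions remain. We have not determined the least sufficient $m\le4$ for each pair with $D=\infty$, for example for two Matérn processes with different variances. The unfavorable means in Theorem 4.3 depend on $m$, so a fixed model may approach its Bayes error faster. Rates in the number of subjects are not addressed.

## Appendix A: Assumptions

- **A.1** Subjects are independent. Curves, visit times and errors are mutually independent, and the times are uniform on $[0,1]$. The errors have mean zero and a common finite variance $\sigma^2$, and $\sup_tE_{P_k}|X(t)|^{2m}<\infty$.
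- **A.2** The covariance in question belongs to a continuous Gaussian process whose Cameron–Martin space contains $C_c^\infty(0,1)$.
- **A.3** Up to equivalence of norms, $H$ is the space of restrictions to $[0,1]$ of the $L^2$ Sobolev space of order $s>1/2$ on $\mathbb R$.

Matérn covariances satisfy A.2 and A.3, and the Brownian covariance satisfies A.2.

We use two standard facts (Bogachev, 1998). First, a centered continuous Gaussian process has an almost surely uniformly convergent expansion in any orthonormal basis of its Cameron–Martin space, with independent standard normal coefficients. Second, suppose the variances $v_j,v_j'$ are bounded away from zero and infinity. By Kakutani's theorem, the laws $\prod_jN(a_j,v_j)$ and $\prod_jN(a_j',v_j')$ are equivalent if $\sum_j\{(a_j-a_j')^2+(v_j-v_j')^2\}<\infty$.

Below, $\varphi$ is the standard normal density in the relevant dimension. The orthonormal Hermite polynomials are denoted by $h_n$, so that $xh_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$.

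## Appendix B: Details for Sections 3 and 4.1

### B.1 Proof of Theorem 3.1

By Hölder's inequality, $E\prod_{j\le r}\{X(t_j)^2+\sigma^2\}$ is bounded uniformly in the times for $r\le m$. Hence $\operatorname{Var}\hat v(A)\le C\|A\|^2/n$.

Let $v_j$ be the value of $A^{(j)}$. By Chebyshev's inequality, the bounds
$$
|\hat v(A^{(j)})-v_j|\le j\|A^{(j)}\|n^{-1/4}
$$
hold for all $j$ outside an event of probability at most $Cn^{-1/2}\sum_jj^{-2}$. When they hold, the selected index $\hat\jmath$ satisfies
$$
U_m\le v_{\hat\jmath}\le\hat U\le\min_{j\le n}\{v_j+2j\|A^{(j)}\|n^{-1/4}\}.
$$
The error of $\hat\psi$ is at most $v_{\hat\jmath}$. The right side tends to $U_m$, because the value is continuous in $A$ and the sequence is dense. ∎

### B.2 Proof of Theorem 4.1(a) and (b)

Translate all curves so that $\mu_1=-\mu_2$, and write $E_k$ for $E_{P_k}$. Let $F$ be a polynomial of degree $r$ with $E_1F\ne E_2F$. Then $A_k=2(F-E_kF)^2/(E_2F-E_1F)^2$ is a certificate, so
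$$
U_{2r}\le\frac{\operatorname{Var}_1F+\operatorname{Var}_2F}{(E_2F-E_1F)^2}. \tag{B.1}
$$
We have $\Delta=\sup\{\langle\beta,\mu_2-\mu_1\rangle:\langle\beta,\Gamma_W\beta\rangle\le1\}$. Taking $F=\langle\beta,X\rangle$ therefore proves (a).

For (b) we may assume $\Delta<\infty$. Choose an orthonormal basis of $H$ of the form $\Gamma_W\beta_j$, and let $T_n$ be the leading $n\times n$ block of $T$. The vector $\xi=(\langle\beta_j,X\rangle)_{j\le n}$ has law $N(\mp d,I\mp T_n)$ in the two classes, where $|d|\le\Delta/2$. For $F=\xi^\top T_n\xi$,
$$
E_2F-E_1F=2\|T_n\|_{HS}^2,\qquad \operatorname{Var}_kF\le(8+2\Delta^2)\|T_n\|_{HS}^2 .
$$
Since $\|T_n\|_{HS}\to\infty$, (B.1) gives $U_4=0$. ∎

### B.3 Proof of Theorem 4.1(c)

Keep $\mu_1=-\mu_2$. Let $(u_j)$ be an orthonormal eigenbasis of $T$, with eigenvalues $\tau_j$. The two classes are the laws of $\sum_j\xi_ju_j$ with independent coefficients
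$$
\xi_j\sim N(\mp d_j,\,1\mp\tau_j),\qquad\text{where }\sum_j(d_j^2+\tau_j^2)<\infty.
$$
Put $J_1=\{j:\tau_j=1\}$ and $J_2=\{j:\tau_j=-1\}$. These sets are finite, and the coefficients indexed by $J_k$ are constant in class $k$. The other $|\tau_j|$ are bounded away from one.

Let $N_k=\operatorname{span}\{u_j:j\in J_k\}$ and $N=N_1\oplus N_2$. As sets, $H_k=N_k^\perp$. Thus the bounded functionals that vanish on $H_1\cap H_2$ are exactly the $\langle u,\cdot\rangle_H$ with $u\in N$.

*Sufficiency.* Let $m\ge2$ and $Q_k\sim_mP_k$. The first two moments of $Q_k$ are those of $P_k$. Hence $\Gamma_W\beta\mapsto\langle\beta,X\rangle$ extends to a bounded linear map $u\mapsto X[u]$ from $H$ to $L^2(Q_1+Q_2)$. This map sends $\Gamma_W(t,\cdot)$ to $X(t)$, and $X[u]$ is $Q_k$-almost surely constant for $u\in N_k$.

Suppose $u=u'+u''$ represents a nonzero point functional, where $u'\in N_1$ and $u''\in N_2$. By symmetry assume $u''\ne0$. Derivatives of order below $s-1/2$ are uniformly Hölder continuous on the unit ball of $H$. Replacing them by divided differences shows that $u$ is a limit in $H$ of combinations of at most $m_0$ functions $\Gamma_W(t,\cdot)$, for a fixed $m_0$.

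For $m\ge\max(2,m_0)$, it follows that $X[u]$ has the same law under $Q_1$ as under $P_1$. This law is normal with variance $2\|u''\|_H^2>0$. Therefore $X[u'']=X[u]-X[u']$ has no atom under $Q_1$, while it is constant under $Q_2$. So $Q_1\perp Q_2$, and $R_m=0$.

*Necessity.* Suppose no nonzero $u\in N$ represents a point functional, and fix $m$. We construct laws $Q_k\sim_mP_k$ with a common component.

**Step 1: disjoint sets of times.** Each $u\in N$ defines a distribution $g\mapsto\langle u,g|_{[0,1]}\rangle_H$ on $\mathbb R$, which belongs to the Sobolev space of order $-s$. A distribution with finite support is a combination of derivatives of point masses, and membership in this space forces their orders to be below $s-1/2$. Hence every nonzero $u\in N$ has infinite support.

Given finitely many forbidden points, we can choose a finite subset of $(0,1)$ that avoids them and meets the support of every nonzero $u\in N$. Indeed, the elements whose supports miss the points chosen so far form a subspace. Adding an allowed point from the support of a nonzero element of this subspace lowers its dimension.

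Repeating this gives $m+1$ disjoint finite sets. Let $O_0,\dots,O_m\subset(0,1)$ be disjoint open neighborhoods of them. No nonzero $u\in N$ is orthogonal to $C_c^\infty(O_i)$. Therefore the orthogonal projection of $H$ onto $N$ maps each $C_c^\infty(O_i)$ onto $N$.

**Step 2: a curve that any one of these sets can move into either class.** Let $V=\sum_j\xi_ju_j$, where $\xi_j=-d_j$ on $J_1$, $\xi_j=d_j$ on $J_2$, and the other coefficients are distributed as in class 1.

By Step 1, there is a Gaussian element $W_{k,i}$ of a finite-dimensional subspace of $C_c^\infty(O_i)$ whose projection on $N$ is a standard normal vector in $N_{3-k}$. Take $V$ and all the $W_{k,i}$ independent. For $S\subset\{0,\dots,m\}$, put
$$
V_{k,S}=V+\sum_{i\in S}W_{k,i}.
$$
If $S\ne\emptyset$, the law of $V_{k,S}$ is absolutely continuous with respect to $P_k$. To see this, split its coefficients into three groups.

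- Those in $J_k$ equal the constants of class $k$.
- Those in $J_{3-k}$ are functions of the $W_{k,i}$ and have a joint Lebesgue density.
- Given the $W_{k,i}$, the others are those of $V$ shifted by a square-summable sequence. By Kakutani's theorem, their conditional law is equivalent to their law in class $k$.

Under $P_k$ the three groups are independent, and the second is nondegenerate normal. Fubini's theorem gives the claim.

**Step 3: an alternating sum.** Let $g_{k,S}$ be the density of the law of $V_{k,S}$ with respect to $P_k$. Choose $K$ so large that the event
$$
E=\{g_{k,S}(V_{k,S})\le K\text{ for }k=1,2\text{ and all }S\ne\emptyset\}
$$
has positive probability. Put $\nu_{k,S}(B)=\Pr(E,\ V_{k,S}\in B)$. Then $\nu_{k,S}\le KP_k$ for $S\ne\emptyset$, while $\nu=\nu_{k,\emptyset}$ is nonzero and does not depend on $k$. Define
$$
Q_k=P_k+\frac1{2^mK}\sum_{S\subset\{0,\dots,m\}}(-1)^{|S|}\nu_{k,S}.
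$$
There are $2^m$ negative terms, so $Q_k\ge\nu/(2^mK)$.

Any $m$ times miss some $O_i$. At those times $V_{k,S}$ and $V_{k,S\cup\{i\}}$ agree, so the marginals in the alternating sum cancel in pairs. Thus $Q_k$ is a probability law and $Q_k\sim_mP_k$. Both laws dominate $\nu/(2^mK)$, so $R_m>0$. ∎

### B.4 Corollary 4.1 and Example 2.1

Under A.3 the $\phi_j$ in the corollary are complete, and its series equals $\Delta^2/2+D^2$. If it diverges, apply (a) or (b). If it converges, each $u\in N$ acts on $H$ by integration against a finite combination of the $\phi_j$. A nonzero functional of this form is not a point functional, so (c) applies.

In Example 2.1, case (a) has $\Delta=\infty$. In the other cases $\Gamma_1/2\le\Gamma_W\le\Gamma_1$, so A.3 holds. Cases (b) and (c) then follow from the corollary.

In case (d), the marginals at $t_1,\dots,t_q$ are mutually singular, so $R_q=0$. The space $N$ is spanned by the representer of $g\mapsto\sum_ig(t_i)$. For $m<q$, disjoint neighborhoods of $t_1,\dots,t_{m+1}$ serve as the $O_i$, and Steps 2 and 3 give $R_m>0$. ∎

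### B.5 Local Coordinates

Let $\Gamma$ satisfy A.2, and take disjoint open intervals $I_1,I_2,\dots$ in $(0,1)$. Choose $b_j\in C_c^\infty(I_j)$ successively so that they are orthonormal in the Cameron–Martin space. This is possible because each step imposes finitely many linear constraints. A centered Gaussian process with covariance $\Gamma$ can then be written as
$$
X=X^0+\sum_j\xi_jb_j, \tag{B.2}
$$
where the $\xi_j$ are independent standard normal variables, independent of $X^0$.

We shall change the joint law of the $\xi_j$, keeping all but finitely many marginally standard normal. The series still converges uniformly. Indeed, its convergence in the independent case gives $\sum_j\Pr(|\xi_j|\|b_j\|_\infty>\eta)<\infty$ for every $\eta>0$, and the supports are disjoint.

Any $m$ visits involve at most $m$ of the $\xi_j$. So coefficient laws with the same $m$-dimensional marginals give curves with the same $m$-point marginals. Also, (B.2) does not use the class label, so passing from coefficients to curves cannot lower the Bayes error.

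### B.6 Proof of Theorem 4.2

Assume $\varepsilon<1/2$. In (B.2), let the pairs $(\xi_{2i-1},\xi_{2i})$ be independent and standard bivariate normal. Give the $i$th pair correlation $-r_i$ in class 1 and $r_i$ in class 2, where $r_i=r/\sqrt i$ and $0<r\le1/2$. Then $\Gamma_W=\Gamma$, and the nonzero eigenvalues of $T$ are $\pm r_i$. Hence $H_1=H_2$, $D=\infty$ and $U_4=0$.

The magnitudes $(|\xi_j|)$ have the same law in both classes. Given the magnitudes, the sign pairs are independent, and the $i$th pair equals $(s,s')$ with probability
$$
\tfrac14(1\mp w_iss'),\qquad w_i=\tanh\frac{r_i|\xi_{2i-1}\xi_{2i}|}{1-r_i^2}.
$$
Let $E=\{\sup_iw_i\le\varepsilon\}$. Markov's inequality for fourth moments gives $\Pr(E^c)\le Cr^4\varepsilon^{-4}\sum_ii^{-2}$. Choose $r$ so that this is at most $\varepsilon$.

Independently of the magnitudes, draw one variable $\Theta$ that equals $1/\varepsilon$ with probability $\varepsilon$ and zero otherwise. Define $Q_k$ by replacing every $w_i$ with $\Theta w_i$ on $E$, and changing nothing off $E$. The resulting probabilities are nonnegative.

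Three coefficients contain at most one complete pair, and a single sign from any other pair is uniform. The conditional law of three signs is therefore affine in $\Theta$. Since $\Theta$ has mean one, $Q_k\sim_3P_k$. On $E\cap\{\Theta=0\}$ the two classes coincide. Thus
$$
R_3\ge(1-\varepsilon)^2/2\ge1/2-\varepsilon.\qquad ∎
$$

## Appendix C: Proofs of Theorems 4.3 and 4.5

Let $\mathcal D$ be the set of bounded, compactly supported, nonnegative measurable functions on $\mathbb R^p$. Put $f_k(x)=\pi_k\varphi(x-\theta_k)$. The first lemma is a form of standard moment duality.

**Lemma C.1.**

*(i) Consider a linear functional on polynomials of degree at most $m$ that is strictly positive on every nonzero nonnegative polynomial. It is an interior point of the cone $\mathcal C$ of moment vectors of functions in $\mathcal D$.*

*(ii) The supremum defining $\rho_m$ may be restricted to densities in $\mathcal D$. It equals the minimum of $\sum_k\int A_kf_k$ over polynomials of degree at most $m$ on $\mathbb R^p$ that satisfy (2.2).*

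*Proof.* The dual of the convex cone $\mathcal C$ is the cone of nonnegative polynomials. A strictly positive functional is therefore interior to the closure of $\mathcal C$. In finite dimension a convex set and its closure have the same interior, which proves (i).

For $y\in\mathcal C^c$, let $B(y)$ be the supremum of $\int(\sum_kq_k-\max_kq_k)$ over $q_k\in\mathcal D$ with moment vectors $y_k$. The function $B$ is finite, concave and positively homogeneous. By (i), the moment vector $y^0$ of $(f_1,\dots,f_c)$ is interior. A supergradient at $y^0$ gives polynomials $A_k$ with $\sum_k\int A_kf_k=B(y^0)$ and
$$
\sum_k\int A_kq_k\ge\int\Bigl(\sum_kq_k-\max_kq_k\Bigr)\qquad\text{for all }q_k\in\mathcal D.
$$
Let $q_k$ be the indicator of a shrinking ball for $k\in S$, and zero otherwise. This gives $\sum_{k\in S}(1-A_k)\le1$ everywhere for every $S$, which is (2.2). Finally, $B(y^0)\le\rho_m$ by definition, and every certificate has value at least $\rho_m$. ∎

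The next lemma turns matching moments into exactly matching marginals. Hiding a moment-matching law in a few directions of a Gaussian vector is a device used by Diakonikolas, Kane and Stewart (2017). The correction by duality and hypercontractivity follows an idea of O'Donnell and Zhao (2018), applied here conditionally on the magnitudes.

Divide the coordinates of $\mathbb R^{pn}$ into $p$ blocks of size $n$. Let $S\in\mathbb R^p$ be the vector of block sums divided by $\sqrt n$, and let $\gamma$ be the standard normal law on $\mathbb R^{pn}$.

**Lemma C.2.** *Let $q\in\mathcal D$ have the moments of $\varphi$ up to degree $m$. As $n\to\infty$, the law $(q/\varphi)(S)\,\gamma$ is within $o(1)$ in total variation of a law under which any $m$ coordinates are independent and standard normal.*

*Proof.* The function $g=q/\varphi-1$ is bounded and orthogonal in $L^2(\varphi)$ to all polynomials of degree at most $m$. For fixed magnitudes of the coordinates, expand $g(S)$ as a multilinear polynomial in their signs. Let $g^\flat$ be the part of degree at most $m$. Equivalently, $g^\flat$ is the orthogonal projection of $g(S)$ onto the Hermite products with at most $m$ odd indices.

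We claim that $\|g^\flat\|_{L^2(\gamma)}\to0$. The map $g\mapsto g^\flat$ is a contraction, so it suffices to check a single Hermite product of total degree greater than $m$. In each block,
$$
h_r\Bigl(n^{-1/2}\sum_ix_i\Bigr)=\sum_{|\alpha|=r}\Bigl(\frac{r!}{\alpha!\,n^r}\Bigr)^{1/2}\prod_ih_{\alpha_i}(x_i).
$$
The terms with all $\alpha_i\le1$ have total squared weight $n(n-1)\cdots(n-r+1)/n^r$, which tends to one. Products of such terms across the blocks have more than $m$ odd indices. This proves the claim.

A polynomial $F$ of degree at most $m$ in uniform signs satisfies $\|F\|_2\le e^m\|F\|_1$ (O'Donnell, 2014, Theorem 9.22). Fix the magnitudes. The functional $F\mapsto E_{\rm signs}\{Fg(S)\}$ on these polynomials then has norm at most $e^m\|g^\flat\|_{2,\rm signs}$ with respect to $\|F\|_1$. By the Hahn–Banach theorem, there is a function $z$ of the signs whose part of degree at most $m$ is $g^\flat$, and
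$$
\|z\|_\infty\le e^m\|g^\flat\|_{2,\rm signs}.
$$

Fix $\eta\in(0,1)$, and let $E$ be the set of magnitudes on which this bound is at most $\eta$. Then $\gamma(E)\to1$. On $E$, choose the $z$ of least Euclidean norm that has this low-degree part and satisfies $\|z\|_\infty\le\eta$. This choice is measurable.

The function $1+(1-\eta)1_E\{g(S)-z\}$ is nonnegative, since $g\ge-1$. Its part of degree at most $m$ in the signs is the constant one. As a density with respect to $\gamma$, it therefore preserves the law of the magnitudes and leaves any $m$ signs conditionally uniform. Its $L^1(\gamma)$ distance from $1+g(S)$ is at most $(1+\|g\|_\infty)\{\eta+\gamma(E^c)\}$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 4.3.** Translate so that $\mu_1=0$. There are orthonormal $u_1,\dots,u_p\in H$ with $\mu_k=\sum_j\theta_{kj}u_j$. Choose $\beta_j$ with $\Gamma_W\beta_j$ tending to $u_j$ in $H$. In class $k$, the Gaussian vector $(\langle\beta_j,X\rangle)_{j\le p}$ then has mean tending to $\theta_k$ and covariance tending to $I$. Substituting this vector into the polynomials of Lemma C.1 gives $U_m\le\rho_m$.

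For the lower bound, choose moment-matching densities $q_k\in\mathcal D$ with Bayes error above $\rho_m-\varepsilon$. Use the first $pn$ coordinates of (B.2). Let $u_j$ be $n^{-1/2}$ times the sum of the $b_i$ in block $j$, and put $\mu_k=\sum_j\theta_{kj}u_j$. These means are smooth and have configuration $\theta$.

In class $k$ we have $S\sim N(\theta_k,I)$. The orthogonal part of the coefficient vector is independent of $S$ and has the same law in every class. Replacing the law of $S$ by $q_k$ therefore gives Bayes error above $\rho_m-\varepsilon$. Apply Lemma C.2 to each class after subtracting its mean. A change of $o(1)$ in total variation restores all $m$-dimensional marginals, and it changes the Bayes error by $o(1)$. Thus $R_m\ge\rho_m-2\varepsilon$ for large $n$. ∎

**Proof of Theorem 4.5.** A nonnegative polynomial $A$ on $\mathbb R$ of degree at most $m$ equals $|g|^2$ for a complex polynomial $g$ of degree at most $m/2$. Since $\sum_{j\le m/2}h_j(0)^2=1/\omega_m$, the Cauchy–Schwarz inequality gives the classical bound $\omega_mA(0)\le\int A\varphi$.

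For $0<w<\omega_m$, Lemma C.1(i) therefore applies to $A\mapsto\int A\varphi-wA(0)$. Let $\varphi_v$ be the $N(0,v)$ density. For small $v$, the moment vector of $\varphi-w\varphi_v1_{[-1,1]}$ is still in $\mathcal C$. So there is a density $q\in\mathcal D$ that has standard normal moments up to degree $m$ and satisfies $q\ge w\varphi_v1_{[-1,1]}$.

Use (B.2) for $P_1$, with one block of size $n$. Obtain $P_2$ by changing the variance of $S$ to $v$. This is a rank-one change, and $R\to0$ as $v\to0$, independently of $n$. Applying Lemma C.2 to class 1 gives
$$
R_m\ge\frac w2\int_{-1}^1\varphi_v-o(1)\qquad(n\to\infty).
$$
Choose $w$ close to $\omega_m$, then $v$ small, then $n$ large. ∎

## Appendix D: Proof of Theorem 4.4

The proof rests on a cutoff at frequency $\sqrt{2m}$. Below it, $m$ Gaussian moments nearly determine the characteristic function. Above it, they leave room to concentrate the classes on a common family of parallel hyperplanes. The *spectrum* of a function is the support of its Fourier transform.

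### D.1 Three Lemmas

The passage from moments to functions of bounded spectrum is in the spirit of Diakonikolas, Kane and Nelson (2010). Here the exact cutoff is needed.

**Lemma D.1.** *Fix $p$ and $\varepsilon\in(0,1)$. Let the law $Q$ on $\mathbb R^p$ have standard normal moments up to degree $m\ge2$. If $g$ is bounded and continuous, with spectrum in $\{|\xi|^2\le2(1-\varepsilon)m\}$, then*
$$
\Bigl|\int g\,dQ-\int g\varphi\Bigr|\le C_{p,\varepsilon}\|g\|_\infty m^{-2}.
$$

*Proof.* We may assume $m$ is large. First let $p=1$. Put
$$
d=\lfloor m/2\rfloor-1,\qquad a_n(u)=e^{-u^2/2}\frac{(iu)^n}{\sqrt{n!}},\qquad g_u=\sum_{n\le d}a_n(u)h_n .
$$
The Hermite recurrence gives
$$
\partial_ug_u-ixg_u=i\sqrt{d+1}\,\{a_{d+1}(u)h_d-a_d(u)h_{d+1}\}=:r_u .
$$
Since $g_0=1$, integrating $\partial_u(e^{-iux}g_u)$ gives $|g_u(x)-e^{iux}|\le\int_0^u|r_v(x)|\,dv$ for $u\ge0$.

The polynomials $h_0,\dots,h_{d+1}$ are orthonormal under $Q$, so
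$$
\|r_v\|_{L^2(Q)}^2=(d+1)\{|a_d(v)|^2+|a_{d+1}(v)|^2\}.
$$
The numbers $|a_n(v)|^2$ are the Poisson probabilities with mean $v^2$. For $u^2\le(1-\varepsilon/2)m/2$, the Poisson tail bound therefore gives $\|g_u-e^{iu\cdot}\|_{L^2(Q)}\le Ce^{-am}$, where $a>0$ depends only on $\varepsilon$.

The same bound holds under the normal law. Under both laws, $g_u$ has norm at most one and $g_u^2$ has the same mean. Hence the two characteristic functions differ by at most $Ce^{-am}$ at $\pm2u$. Projecting onto lines gives this estimate in $\mathbb R^p$ for all $|\xi|^2\le(2-\varepsilon)m$.

Now put $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $w(x)=\prod_j\operatorname{sinc}^2(x_j/m)$. Since $0\le1-w(x)\le C|x|^2/m^2$, replacing $g$ by $gw$ changes both integrals by $O(\|g\|_\infty m^{-2})$. The Fourier transform of $gw$ is bounded by $Cm^p\|g\|_\infty$ and is supported in $\{|\xi|^2\le(2-\varepsilon)m\}$. Fourier inversion finishes the proof. ∎

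**Lemma D.2.** *Let $A\ge0$ be a polynomial on $\mathbb R^p$ of degree at most $m$. For every integer $\ell\ge1$ and every $\xi\ne0$,*
$$
\Bigl|\int A(x)e^{i\xi\cdot x}\varphi(x)\,dx\Bigr|\le2\Bigl(\frac{2m+4\ell}{|\xi|^2}\Bigr)^{\ell/2}\int A\varphi .
$$

*Proof.* Integrating along lines parallel to $\xi$ reduces the claim to $p=1$. Write $A=|g|^2$ with $g=\sum_{n\le m/2}c_nh_n$, and normalize so that $\sum_n|c_n|^2=1$. The unitary Fourier transform of $\Psi=g\sqrt\varphi$ is
$$
\hat\Psi(t)=\sqrt2\,\tilde g(2t)\sqrt{\varphi(2t)},\qquad\tilde g=\sum_n(-i)^nc_nh_n .
$$
By Plancherel's theorem, the left side of the claim is at most $\int|\hat\Psi(t)||\hat\Psi(t-\xi)|\,dt$. One of $|t|$ and $|t-\xi|$ is at least $|\xi|/2$. By the Cauchy–Schwarz inequality, this integral is therefore at most
$$
2\Bigl(\int_{|x|\ge|\xi|}|\tilde g|^2\varphi\Bigr)^{1/2}\le2|\xi|^{-\ell}\|x^\ell\tilde g\|_{L^2(\varphi)}.
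$$
By the Hermite recurrence, multiplication by $x$ has norm at most $2\sqrt n$ on polynomials of degree at most $n-1$. Applying this $\ell$ times proves the lemma. ∎

In the next lemma, $1-2G$ is the approximation to the sign function in Vaaler (1985). We verify the properties needed here.

**Lemma D.3.** *There is a continuous $G:\mathbb R\to[0,1]$ with spectrum in $[-2\pi,2\pi]$ such that $G(x)+G(-x)=1$ and $\int_0^\infty xG(x)\,dx=1/24$.*

*Proof.* Put
$$
K(x)=\{\operatorname{sinc}x+\operatorname{sinc}(x+1)\}^2=\frac{\sin^2\pi x}{\pi^2x^2(x+1)^2},\qquad G(x)=\frac12\sum_{n\ge0}K(x+n).
$$
The function $K$ has spectrum in $[-2\pi,2\pi]$, and $K(-1-x)=K(x)$. Poisson summation gives $\sum_{n\in\mathbb Z}K(x+n)=2$. These facts prove all assertions except the last.

Let $\{y\}$ be the fractional part of $y$, and put $b(y)=y(y+1)+\{y\}(1-\{y\})$. For $y\ge0$ we have $\sum_{0\le n\le y}(y-n)=b(y)/2$. Also $b$ vanishes on $[-1,0]$, and $b(-1-y)=b(y)$. Therefore
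$$
\int_0^\infty xG(x)\,dx=\frac14\int_0^\infty Kb=\frac18\int_{\mathbb R}Kb .
$$
The term $K(y)y(y+1)=-\operatorname{sinc}y\,\operatorname{sinc}(y+1)$ integrates to zero. The periodic term contributes $2\int_0^1y(1-y)\,dy=1/3$. ∎

### D.2 The Decision Boundary

Put $f=\max_kf_k$ and $C_k=\{f_k=f\}$. The cells $C_k$ are convex polyhedra, since each $\log(f_k/f_l)$ is affine. For $k<l$, call $F=C_k\cap C_l$ a *facet* if it has dimension $p-1$ and both cells have interior points. It is then a face of both cells.

Let $u_F(x)$ be the signed distance from $x$ to the hyperplane of $F$, positive on the side of $C_l$. On $F$ we have $\nabla f_l-\nabla f_k=(\theta_l-\theta_k)f$. Define
$$
\kappa=\sum_F|\theta_k-\theta_l|\int_Ff,
$$
where the integrals use surface measure, or counting measure if $p=1$.

The maximum defining $f$ is attained uniquely almost everywhere. Differentiating under the integral, and using the heat equation and the divergence theorem, gives
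$$
\rho'(1)=-\frac12\sum_k\int_{C_k}\operatorname{div}\nabla f_k=\frac\kappa2 .
$$
It therefore suffices to prove
$$
m\{\rho_m-\rho(1)\}\to\pi^2\kappa/6. \tag{D.1}
$$

Choose smooth, compactly supported functions $\chi_F:\mathbb R^p\to[0,1]$, not depending on $m$. Take their supports disjoint, with that of $\chi_F$ in the interior of $C_k\cup C_l$. Put
$$
\kappa_\chi=\sum_F|\theta_k-\theta_l|\int_F\chi_Ff.
$$
Each $\chi_F$ can equal one on any prescribed compact subset of the relative interior of $F$. Hence $\kappa_\chi$ can be made arbitrarily close to $\kappa$.

### D.3 The Lower Bound

Fix $\varepsilon\in(0,1)$, and put $\tau=\sqrt{2(1+\varepsilon)m}$ and $\delta=2\pi/\tau$. Define a positive measure $\nu$ by
$$
\int g\,d\nu=\int\Bigl(1-\sum_F\chi_F\Bigr)g+\sum_F\delta\sum_{n\in\mathbb Z}\int_{\{u_F=n\delta\}}\chi_Fg .
$$
For smooth integrable $g$, Poisson summation gives
$$
\int g\,d\nu-\int g=\sum_F\sum_{j\ne0}\int g\chi_Fe^{ij\tau u_F}. \tag{D.2}
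$$

Take $g=Af_k$, where $A\ge0$ has degree at most $m$, and write $\chi_F$ as a Fourier integral in a variable $\zeta$. For $|\zeta|\le|j|m^{1/4}$, the combined frequency in (D.2) has length at least $|j|(\tau-m^{1/4})$. Apply Lemma D.2 with $\ell=\lfloor\varepsilon m/4\rfloor$. For large $m$, the transform of $g$ at that frequency is at most $2(a/|j|)^\ell\int g$, with a fixed $a<1$. For the remaining $\zeta$, use the trivial bound $\int g$ and the rapid decay of $\hat\chi_F$. Summing over $j$ gives, uniformly in $A$,
$$
\int Af_k\,d\nu\le\{1+O(m^{-2})\}\int Af_k .
$$
Condition (2.2) implies $\sum_kA_kf_k\ge\sum_kf_k-f$. By Lemma C.1,
$$
\rho_m\ge\{1-O(m^{-2})\}\int\Bigl(\sum_kf_k-f\Bigr)d\nu . \tag{D.3}
$$

For a facet $F=C_k\cap C_l$, let $y(u)$ be the integral of $\chi_F(\sum_jf_j-f)$ over $\{u_F=u\}$. This function is continuous, compactly supported and smooth on each closed half-line. Its derivative jumps at zero by $-|\theta_k-\theta_l|\int_F\chi_Ff$. The Euler–Maclaurin formula gives
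$$
\delta\sum_ny(n\delta)=\int y-\frac{\delta^2}{12}\{y'(0+)-y'(0-)\}+O(\delta^4).
$$
So the integral in (D.3) equals $\rho(1)+\delta^2\kappa_\chi/12+O(m^{-2})$. Consequently
$$
\liminf_{m\to\infty}m\{\rho_m-\rho(1)\}\ge\frac{\pi^2\kappa_\chi}{6(1+\varepsilon)}. \tag{D.4}
$$

### D.4 The Upper Bound

Now put $\tau=\sqrt{2(1-\varepsilon)m}$ and $\delta=2\pi/\tau$. Let $W$ have a fixed Schwartz density with spectrum in the unit ball. Let $\psi^0$ be the randomized rule that applies the Gaussian Bayes rule to $x+\delta W$. For $F=C_k\cap C_l$, let $\psi^F$ choose class $k$ with probability $G(u_F/\delta)$, and class $l$ otherwise. Combine these rules as
$$
\psi=\chi_0\psi^0+\sum_F\chi_F\psi^F,\qquad\chi_0=1-\sum_F\chi_F .
$$

The components of $\psi^0$ and $\psi^F$ have spectra in $\{|\xi|\le\tau\}$. Truncating the Fourier integral of $\chi_F$ at radius $m^{1/4}$ changes it uniformly by $O(m^{-2})$. So Lemma D.1 applies with $\varepsilon/2$, after centering each class. The error of $\psi$ under any moment-matching laws is therefore within $O(m^{-2})$ of its Gaussian error. That is,
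$$
\rho_m\le\rho(1)+\int\mathcal E(\psi)+O(m^{-2}),\qquad\mathcal E(\psi)=\sum_k\psi_k(f-f_k).
$$

On the support of $\chi_F$ we have $\mathcal E(\psi^F)=G(|u_F|/\delta)\,|f_k-f_l|$. Substitute $u_F=\delta t$. Dominated convergence and Lemma D.3 give
$$
\delta^{-2}\sum_F\int\chi_F\mathcal E(\psi^F)\to2\kappa_\chi\int_0^\infty tG(t)\,dt=\frac{\kappa_\chi}{12}.
$$

It remains to bound the contribution of $\psi^0$. If $x+\delta W\in C_l$, then $f(x)-f_l(x)\le C\delta|W|f(x)$, because the log ratios are affine. This difference vanishes unless the segment from $x$ to $x+\delta W$ meets a facet. Averaging over $W$ gives
$$
\mathcal E(\psi^0)(x)\le C\delta f(x)\sum_F\{1+\operatorname{dist}(x,F)/\delta\}^{-2}.
$$
Substitute $u_F=\delta t$ in each term. The last factor is at most $(1+|t|)^{-2}$, and it tends to zero if the projection of $x$ on the hyperplane lies outside $F$. Dominated convergence gives
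$$
\limsup_{m\to\infty}\delta^{-2}\int\chi_0\mathcal E(\psi^0)\le C\sum_F\int_F\chi_0f\le C'(\kappa-\kappa_\chi),
$$
where $C'$ does not depend on the $\chi_F$ or on $\varepsilon$. Hence
$$
\limsup_{m\to\infty}m\{\rho_m-\rho(1)\}\le\frac{2\pi^2}{1-\varepsilon}\Bigl\{\frac{\kappa_\chi}{12}+C'(\kappa-\kappa_\chi)\Bigr\}. \tag{D.5}
$$

Let $\varepsilon\to0$ and $\kappa_\chi\to\kappa$ in (D.4) and (D.5). This proves (D.1). The two-class formula follows from $\rho(v)=\Phi\{-\Delta/(2\sqrt v)\}$. ∎
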